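# Polylogarithmic approximation of multi-dimensional assignments with tree and tour costs

Claude

*Autonomous unpublished manuscript*

**Abstract**

In the $k$-dimensional assignment problem, $k$ disjoint sets of $p$ points each are to be partitioned into $p$ cliques, every clique taking one point from each set. We charge a clique the length of its shortest spanning tree or of its shortest tour, and assume that the lengths satisfy the triangle inequality up to a factor $\tau\ge1$. For fixed $\tau$, Bandelt, Crama and Spieksma obtained an approximation ratio of order $k^{1+\log\tau}$. Writing $n=kp$, we give a randomized polynomial-time algorithm with ratio $(\log n)^{O(1+\log\tau)}$, and a simpler one with ratio $O(\log n\log^3k)$ for $\tau=1$. The exponent is optimal up to an absolute constant factor. Namely, there is a constant $c>0$ such that, for every fixed rational $\tau\ge1$, the ratio $(c\log n/\log\log n)^{1+\log\tau}$ cannot be attained in polynomial time unless NP has randomized quasi-polynomial-time algorithms.

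*Key words:* Multi-dimensional assignment; Relaxed triangle inequality; Approximation algorithms; Hardness of approximation

## 1. Introduction

Let $X_0,\dots,X_{k-1}$ be disjoint sets of size $p$, where $k\ge3$. Let $V$ be their union and $n=kp$. The vertices of $X_i$ are said to have *color* $i$, and $E$ denotes the set of pairs of vertices of different colors. A *clique* contains one vertex of each color, and an *assignment* is a partition of $V$ into $p$ cliques. Each edge of $E$ has a nonnegative length $d$, and the cost of a clique is determined by the lengths of its edges. An assignment of least total cost is sought.

We assume that, for some $\tau\ge1$, all triples of differently colored vertices satisfy the *$\tau$-inequality*
$$d(u,v)\le\tau\,(d(u,w)+d(w,v)).\tag{1.1}$$
For instance, the $q$th power of a metric ($q\ge1$) satisfies (1.1) with $\tau=2^{q-1}$. Throughout, $\log$ is the binary logarithm.

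Crama and Spieksma [6] treated the case $k=3$, $\tau=1$, which is already NP-hard. Bandelt, Crama and Spieksma [3] studied general $k$ and $\tau$ by means of hub heuristics, which match one color class optimally to each of the others. Queyranne and Spieksma [17] carried these heuristics over to transportation problems, and Kuroki and Matsui [13] considered sums of squared Euclidean distances.

The results of [3] divide the natural cost functions into two groups. If a clique pays for all its edges, or for a shortest spanning star, the ratio is at most $2\tau$ for every $k$. If it pays for a shortest tour or spanning tree, the guarantee is about $\frac12k\,\tau^{\lceil\log(k-1)\rceil}$. The second group is closest to the application behind [3], in which a robot arm has to visit the points of a clique. It was left open there whether these costs admit a constant ratio when $\tau=1$. We know of no published guarantee for them that is sublinear in $k$.

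The purpose of this paper is to determine the order of the best ratio for tour and tree costs as a function of $n$ and $\tau$. Under a standard complexity assumption, the answer for randomized polynomial-time algorithms is
$$(\log n)^{\Theta(1+\log\tau)}.$$
Thus the base $k$ in the bound $k^{1+\log\tau}$ can be replaced by a fixed power of $\log n$, but not by a constant.

Section 2 defines the costs and makes two reductions. Section 3 states the results. Section 4 deals with the case $\tau=1$, Sections 5–7 with general $\tau$, and Section 8 with the lower bound.

## 2. Tour costs and tree costs

The *tour cost* of a clique is the least length of a Hamiltonian cycle on it, and its *tree cost* is the least length of a spanning tree on it. No other vertices may be used.

Walk once around a rooted spanning tree, listing vertices of even depth at their first visit and vertices of odd depth at their last. Consecutive listed vertices are at most three steps apart on this walk. This familiar ordering (cf. [1]) shows that
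$$\text{tree cost}\le\text{tour cost}\le2\tau^2\cdot\text{tree cost}.\tag{2.1}$$
Up to a factor $2\tau^2$, it therefore suffices to compare the tree cost of our assignment with the optimal tour cost. We denote the latter by $\mathrm{opt}$.

Lengths between vertices of equal color are not part of the input, but they can be supplied.

**Lemma 2.1.** *One can compute lengths $D$ on all pairs of vertices such that $D\ge d$ on $E$, all triples satisfy the $\tau$-inequality for $D$, and every tour of a clique is at most $9\tau^5$ times as long under $D$ as under $d$.*

**Proof.** Let $u_0,\dots,u_m$ be a walk in $(V,E)$ that shows at least three colors and whose ends differ in color. We claim that $d(u_0,u_m)$ is at most $\tau^{m-1}$ times its length. Some $u_{j-1},u_j,u_{j+1}$ have distinct colors. If the color of $u_j$ occurs elsewhere, delete $u_j$ and use induction. Otherwise $u_j$ forms a three-colored triple with every edge of the walk not containing it. Applying (1.1) to these triples, moving outward from $u_j$, and finally to $u_0,u_j,u_m$, proves the claim.

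Let $T_u$ be a three-colored triple containing $u$ whose longest edge, of length $r_u$, is as short as possible. For $u\ne v$, let $D(u,v)$ be the greatest length of an edge of $E$ within $T_u\cup T_v$, and put $D(u,u)=0$. Given $x\in T_u$ and $y\in T_v$, any $T_w$ has a vertex whose color differs from those of $x$ and $y$. This yields the $\tau$-inequality for $D$.

For $\{u,v\}\in E$, the claim gives $D(u,v)\le\tau^4(3r_u+d(u,v)+r_v)$. On a tour, $r_u$ is at most $\tau$ times the total length of the two edges at $u$. Summing over the tour completes the proof. ∎

From now on $d$ is defined on all pairs, with $d(v,v)=0$. A *walk* is any finite sequence of vertices. Its terms are called *positions*, and a *step* joins two consecutive positions. Repeated halving gives the iterated inequality of [3]:
$$d(u_0,u_m)\le\tau^{\lceil\log m\rceil}\sum_{j=1}^m d(u_{j-1},u_j).\tag{2.2}$$

Walks with a connected union can be *merged* into one closed walk by traversing every step twice. This doubles the length and at most triples the number of positions of each vertex.

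We write $\tilde O(x)$ for $x(\log n)^{O(1)}$, with absolute implied constants. "With high probability" means with probability $1-O(1/n)$. Instances of bounded size are solved by enumeration. The set of edges leaving $S$ in a multigraph $\Gamma$ is $\partial_\Gamma S$.

## 3. The algorithms and their guarantees

A randomized algorithm has *ratio* $\alpha$ if, with probability at least $\frac12$, it returns an assignment of cost at most $\alpha$ times the optimum. The number $k$ is part of the input.

**Theorem 3.1.** *For tour costs and for tree costs satisfying the $\tau$-inequality with $\tau\ge1$, there is a randomized polynomial-time algorithm with ratio $(\log n)^{O(1+\log\tau)}$. The implied constant is absolute.*

We have not optimized this constant, and our proof gives a large one. For the ordinary triangle inequality, a simpler method gives an explicit bound.

**Theorem 3.2.** *For tour costs and for tree costs with $\tau=1$, there is a randomized polynomial-time algorithm with ratio $O(\log n\log^3k)$.* (*See Section* 4.)

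For large $k$, these bounds improve on those of [3] whenever $p\le2^{k^{c}}$, where $c>0$ is an absolute constant. The improvement is exponential when $p$ is polynomial in $k$. If $k$ is fixed and $p$ tends to infinity, the bounds of [3] remain the better ones.

**Theorem 3.3.** *There is an absolute constant $c>0$ such that the following holds for every fixed rational $\tau\ge1$, for tour costs and for tree costs. No randomized polynomial-time algorithm has ratio*
$$(c\log n/\log\log n)^{1+\log\tau}$$
*for all large $n$, unless* $\mathrm{NP}\subseteq\mathrm{BPTIME}(m^{O(\log\log m)})$. *Approximation within any constant factor is NP-hard.* (*See Section* 8.)

The difficulty for $\tau>1$ is visible in (2.2). A clique that follows a short walk but skips $m$ consecutive vertices may pay a factor $m^{\log\tau}$. It must therefore own vertices all along its route, and the cliques that lose these vertices need replacements of the same colors. The next theorem says that all these requirements can be met at once. It needs no triangle inequality.

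**Theorem 3.4.** *There is a number $G=(\log n)^{O(1)}$ and a randomized polynomial-time algorithm with the following property. Given arbitrary symmetric nonnegative lengths on all pairs of vertices, with $d(v,v)=0$, it finds with probability at least $\frac12$ an assignment and, for each of its cliques $Z$, a closed walk through all vertices of $Z$, such that*

(i) *among any $G$ cyclically consecutive positions of this walk, at least one belongs to $Z$;*

(ii) *the walks have total length at most $G\cdot\mathrm{opt}$.*

(*See Sections* 5–7.)

Shortcut each walk to the positions belonging to its clique. The result is a connected spanning subgraph of the clique. By (2.2), the total tree cost is at most $G\tau^{\lceil\log G\rceil}\mathrm{opt}$. Together with (2.1) and Lemma 2.1, this proves Theorem 3.1. There is also a bottleneck version.

**Corollary 3.5.** *Suppose that a graph on $V$ admits an assignment whose parts induce connected subgraphs. Then one can find, in randomized polynomial time, an assignment whose parts induce connected subgraphs of the $3G$th power of the graph.*

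To see this, give length $0$ to pairs at distance at most three and length $1$ to all others. The ordering used for (2.1) shows that $\mathrm{opt}=0$, and Theorem 3.4 applies.

We call the vertices of $X_0$ *roots*. The algorithm of Theorem 3.4, the *relay algorithm*, has four steps.

*Step 1.* Compute a nearly exact fractional assignment, made of walks that start at the roots and visit each color only a few times.

*Step 2.* Round it to a provisional assignment. A provisional clique may be spread along a long chain of walks, but no vertex lies on many chains.

*Step 3.* Cut the chains into short blocks, and use these to form a small connected region around each root.

*Step 4.* Independently for each color, draw a perfect matching between the regions and the vertices. Every vertex of a region goes to that region with probability at least $1/\tilde O(1)$.

The provisional assignment is used only to shape the regions and to show that the matchings of Step 4 exist. In effect, a color that it carries over a long distance is passed on from one region to the next.

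## 4. Trees and the triangle inequality

Let the vertices of $V$ be placed at the leaves of a rooted tree, possibly several at one leaf. For a node $u$, let $n_i(u)$ be the number of vertices of color $i$ at or below $u$. Put
$$m(u)=\min_i n_i(u),\qquad\Delta(u)=\max_i n_i(u)-m(u).$$
The node $u$ *splits* a clique if some, but not all, of its vertices lie at or below $u$. An unsplit clique contributes equally to all $n_i(u)$. Hence $u$ splits at least $\Delta(u)$ cliques of any assignment. We show that this bound can be nearly attained.

Let $a(r)=m(r)-\sum_u m(u)$, where $u$ runs over the children of $r$. Proceeding from the leaves upward, choose a set $Y_r$ consisting of $a(r)$ unused vertices of each color at or below $r$. After this choice, exactly $n_i(r)-m(r)$ such vertices of color $i$ remain unused. So the choices are possible, and the sets $Y_r$ partition $V$. Moreover,
$$Y_r\text{ has at most }\Delta(u)\text{ vertices of each color at or below a proper descendant }u\text{ of }r.\tag{4.1}$$
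If $r$ is not a leaf, then $m(r)\le\sum_un_0(u)$ gives
$$a(r)\le\sum_{u\text{ child of }r}\Delta(u).\tag{4.2}$$

Each $Y_r$ is divided into cliques separately. Consider, then, a set $Y$ with $a\ge1$ vertices of each color, placed at the leaves of a tree of height at most $h$. Let $x_u$ be the largest number of its vertices of one color at or below $u$.

Following Garg, Konjevod and Ravi [9], grow a random subtree from the top node by including each child $u$ of an included node $u'$ independently with probability $x_u/x_{u'}$. Then $u$ is included with probability $x_u/a$. Given $K\ge3$, let each of $R_1,\dots,R_a$ be the union of
$$t=\lceil20(h+1)\ln K\rceil$$
such subtrees, all drawn independently.

**Lemma 4.1.** *For each color, with probability at least $1-K^{-3}$, all but fewer than $a/K$ of its vertices in $Y$ can be matched to distinct trees $R_j$ containing their leaves.*

**Proof.** Let $S$ consist of $s$ vertices of this color. For one random subtree, let $\xi$ be the sum of $1/x_{\mathrm{leaf}(v)}$ over those $v\in S$ whose leaf is included. Then $\mathbf E\xi=s/a$.

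An ordered pair $v,v'$ whose leaves have lowest common ancestor $u$ contributes $1/(ax_u)$ to $\mathbf E\xi^2$. Given $v$ and $u$, there are at most $x_u$ choices of $v'$. Hence $\mathbf E\xi^2\le s(h+1)/a$. By the Cauchy–Schwarz inequality, the subtree reaches $S$ with probability at least $s/(a(h+1))$.

Suppose that a maximum matching misses at least $g=\lceil a/K\rceil$ vertices. By König's theorem there are $s$ vertices and $s'$ trees with no incidence between them, where $s+s'=a+g$. The smaller number $\sigma$ among $s,s'$ is at least $g$, and the larger is at least $a/2$. For given $s,s'$ the number of choices is
$$\binom a\sigma\binom a{\sigma-g}\le(ea/\sigma)^{2\sigma}\le K^{4\sigma}.$$
Each choice has no incidence with probability at most $\exp(-tss'/(a(h+1)))\le K^{-10\sigma}$. Finally, $2\sum_{\sigma\ge1}K^{-6\sigma}\le K^{-3}$. ∎

**Lemma 4.2.** *If the tree has height $h=O(\log n)$, one can find, with high probability, an assignment in which every node $u$ splits $O(\log^3n)\,\Delta(u)$ cliques.*

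**Proof.** Apply Lemma 4.1 with $K=n$ to every nonempty $Y_r$. With high probability all the matchings are perfect. The vertices matched to one tree $R_j$ then form a clique.

If $x_u=0$, no random subtree contains $u$. Otherwise the number containing $u$ is binomial with mean $tx_u\ge t$. By Chernoff's bound, with high probability it is at most $2tx_u$ for all $r$ and $u$. A clique split by $u$ comes from one of the at most $h$ proper ancestors of $u$. Now use (4.1). ∎

**Proof of Theorem 3.2.** Identify vertices at distance zero. Fakcharoenphol, Rao and Talwar [7] embed the resulting metric in the leaves of a random tree, so that no distance shrinks and each grows by a factor $O(\log n)$ in expectation. The length $w_u$ of the edge above a node $u$ depends only on the depth of $u$ and halves at each level. The tour of a clique split by $u$ crosses this edge. Hence
$$\mathbf E\sum_uw_u\Delta(u)=O(\log n)\,\mathrm{opt}.\tag{4.3}$$

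If $r$ is a leaf, divide $Y_r$ arbitrarily, at cost zero. Otherwise cut off the subtree of $r$ at depth $h=\lceil\log k\rceil$, move the vertices of $Y_r$ up to the new leaves, and apply Lemma 4.1 with $K=k$. Complete the matchings arbitrarily. The expected number of vertices so completed is at most $2a(r)$.

Let $w$ be the length of the edges just below $r$. A matched vertex is within $2w/k$ of its tree $R_j$, and any other vertex is within $2w$. By (4.1), the cliques of $Y_r$ are thus spanned by subtrees of expected total length at most
$$t\sum_uw_u\Delta(u)+6a(r)w,$$
where $u$ ranges over the nodes between $1$ and $h$ levels below $r$. Sum over $r$ and use (4.2). The result is $O(th)\sum_uw_u\Delta(u)$, and $th=O(\log^3k)$. Doubling and shortcutting the subtrees gives tours. The theorem follows from (4.3), Markov's inequality and Section 2. ∎

## 5. Fractional assignments of walks

In Sections 5–7 the lengths are arbitrary, as in Theorem 3.4.

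We need short walks that repeat no color too often. For this we use the history search of Belgi and Nutov [4], which builds on work of Hajiaghayi and Yun [10]. Consider words over a finite alphabet. The empty word is *legal*, and a rule lists the letters by which each legal word may be extended to a legal word. For words $w,w'$ of equal length, let $\mathrm{sfx}(w,w')$ be their length minus that of their longest common prefix.

**Lemma 5.1** [4, Lemma 6]. *Let $H\ge2$ be a power of two. For a known $\Lambda=O(\log H)$, one can construct a digraph with layers $0,\dots,H$ and the following properties, in time polynomial in $H$, the alphabet size and the time needed to evaluate the rule.*

(i) *Each state in layer $t$ stores a legal word of length $t$. The initial state stores the empty word.*

(ii) *A state storing $w$ in a layer $t<H$ has exactly one arc for each legal next letter $z$. It leads to a state in layer $t+1$ storing a word $w'$ that ends in $z$.*

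(iii) *Along every path from the initial state, the sum of $1+\mathrm{sfx}(wz,w')$ is at most $\Lambda H$.*

Only our polynomial running time depends on this result. A digraph of quasi-polynomial size is obtained directly: in layer $t$, identify words that have the same last letter and the same first $t-2^j$ letters, where $2^j$ is the largest power of two dividing $t$.

**Lemma 5.2.** *Let a root $s$ and a set of permitted steps be given, with integer weights $\omega$ of absolute value $n^{O(1)}$. Suppose that some permitted walk from $s$ visits each color exactly once and has weight $\sigma^*$. Then one can find in polynomial time a permitted walk from $s$ with $k-1$ steps, weight at most $\sigma^*$, and $O(\log^2n)$ positions of each color.*

**Proof.** Let $H$ be the power of two in $[4k,8k)$. We encode a step by a run of letters, which is longer if its color has already been used often.

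A letter is a tuple $(v,j,\sigma,e)$. It records the current vertex, the number of steps, the accumulated weight, and a countdown $e\in\{0,\dots,H\}$. Its color is that of $v$. If $e>0$, the only legal next letter is $(v,j,\sigma,e-1)$. After $(u,j,\sigma,0)$ with $j<k-1$, the legal letters are
$$\bigl(v,\ j+1,\ \sigma+\omega(u,v),\ \lfloor m/(2\Lambda)\rfloor\bigr),$$
where $(u,v)$ is permitted and $m$ counts the letters so far that have the color of $v$. The empty word is treated as if it ended in $(s,0,0,0)$.

A legal word describes a walk. Each completed step into a color raises its letter count from $m$ to at least $\max\{1,m(1+1/(2\Lambda))\}$. So a word of length at most $H$ has $O(\Lambda\log H)$ steps into each color. Among the stored words with $k-1$ steps, we return one of least weight.

Let $s=v_0,\dots,v_{k-1}$ be the walk of weight $\sigma^*$. Follow the path in the digraph that chooses $v_j$ at step $j$, and let $m_j$ be the count $m$ at that moment. Since arcs preserve the last letter, this path can be continued as long as it has not reached layer $H$.

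Let $\Phi$ count the letters of the stored word having the color of some $v_j$ not yet chosen. Initially $\Phi=0$. An arc raises $\Phi$ by at most $1+\mathrm{sfx}(wz,w')$. Since the $v_j$ have distinct colors, choosing $v_j$ first lowers $\Phi$ by $m_j$. Thus $\sum m_j\le\Lambda H$ at all times, and the steps begun require at most $k-1+H/2<H$ letters. The path therefore completes all $k-1$ steps, and its last letter records the weight $\sigma^*$. ∎

**Lemma 5.3.** *Let $\varepsilon=1/(4n)$. In polynomial time one can find $N=n^{O(1)}$ and walks $Q_{s,r}$ $(s\in X_0,\ 1\le r\le N)$ of total length at most $3N\cdot\mathrm{opt}$, such that $Q_{s,r}$ starts at $s$ and has $O(\log^2n)$ positions of each color. Moreover, if $y(s,v)$ is the average number of positions of $v$ on $Q_{s,1},\dots,Q_{s,N}$, then*
$$\Bigl|\sum_{v\in X_i}y(s,v)-1\Bigr|\le\varepsilon\quad\text{for all }s,i,\qquad\Bigl|\sum_{s\in X_0}y(s,v)-1\Bigr|\le\varepsilon\quad\text{for all }v.\tag{5.1}$$

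**Proof.** Suppose that $\mathrm{opt}\le B\le2\,\mathrm{opt}$, and permit the steps of length at most $B$. A *system* consists of one permitted walk with $k-1$ steps from each root. Consider the following functions of a system:

- for each $s$ and $i$, the number of positions of color $i$ on the walk from $s$, minus one, and the negative of this;
- for each $v$, the total number of positions of $v$, minus one, and the negative of this;
- the total length divided by $B$, minus one (omitted if $B=0$).

All take values in $[-n,n]$. All are nonpositive on the system obtained by opening the optimal tours at their roots.

A convex combination of these functions is a constant plus a sum of step weights in $[-1,1]$, where the weights may depend on the root. Round the weights to multiples of $\varepsilon/(4n)$ and apply Lemma 5.2 to each root. This gives a system on which the combination is at most $\varepsilon/2$. With this oracle, the multiplicative weights method [2] produces $N=O(n^2\varepsilon^{-2}\log n)$ systems on which every function has average at most $\varepsilon$. Their walks are as required.

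To find $B$, try the values $2^jd(u,v)$ with $0\le j\le\lceil\log n\rceil$, and keep the least one for which the method succeeds. ∎

## 6. Sparsifying contacts

A walk may meet very many other walks, whereas a clique can afford to exchange vertices with only a few. The following lemma replaces all these meetings by a graph of small degree. In return, each walk is extended by a few pieces of other walks.

Let $W_j$ $(j\in J)$ be walks with $n^{O(1)}$ positions in all, each having at most $L$ positions of any color. Let disjoint pairs of positions be given, called *contacts*, such that the two positions of a contact carry the same vertex.

**Lemma 6.1.** *In polynomial time and with high probability, one can find a multigraph $\Gamma$ on $J$ and, for each $j$, a set of $O(\log n)$ subwalks of the given walks, said to be held by $j$, with the following properties.*

(i) *The subwalks held by $j$ include $W_j$, and their union $U_j$ is connected. Every position and every step lies in $O(\log n)$ of all the held subwalks.*

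(ii) *$\Gamma$ has maximum degree $\tilde O(1)$. If $j$ and $j'$ are adjacent, then $U_j$ and $U_{j'}$ have a common vertex.*

(iii) *For every $S\subseteq J$ and every color, $\tilde O(L)|\partial_\Gamma S|$ bounds both the number of positions of this color held on both sides of $S$ and the number of contacts of this color between walks $W_j$, $W_{j'}$ with $j\in S$, $j'\notin S$.*

**Proof.** Let $D_0$ be the larger of $n$ and the number of positions, and let $R=\lceil\log D_0\rceil$. We maintain a partition of the positions of each walk into intervals. Each interval has a *keeper* in $J$, which holds all its positions. Initially $j$ keeps $W_j$, and all contacts are *active*. We regard an active contact as an edge between the keepers of its two positions.

The invariant at the start of round $t=0,1,\dots$ is that each $j$ keeps at most $t+1$ intervals, which together contain at most $D=D_0/2^t$ ends of active contacts. Deactivate all loops, and put
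$$w=\lfloor D/(2R+8)\rfloor.$$
If $w=0$, which happens by round $R$, insert the active edges into $\Gamma$ and stop. Otherwise perform the following two operations.

*Removing expanders.* Suppose that some $A\subseteq J$ spans more than $w|A|$ active edges. Such a set can be found by a flow computation. Split $A$ recursively along cuts having at most $w/R$ edges per element of the smaller side, for as long as the $O(\log n)$-approximation algorithm for sparsest cuts [15] finds one.

An element lies on the smaller side at most $R$ times, so at most $w|A|$ edges are cut. Some final part therefore spans an edge. Its induced graph $F$ satisfies
$$|\partial_FS|\ge\varphi\min\{|S|,|V(F)\setminus S|\}\quad\text{for all }S\subseteq V(F),$$
where $\varphi=\Theta(w/\log^2n)$.

Deactivate the edges of $F$, and insert each into $\Gamma$ independently with probability $\varrho=\min\{1,c'\log n/\varphi\}$, for a large constant $c'$. Since $F$ has edge connectivity at least $\varphi$, Karger's sampling theorem [12] shows that all cuts of the sample are within a factor two of their expectations. The failure probability is an arbitrarily high power of $1/n$. The sample then has expansion at least $\varrho\varphi/2=\Omega(\log^{-2}n)$.

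Repeat until no such set $A$ remains. The graphs $F$ are edge-disjoint, so the degrees in $\Gamma$ grow by at most $2\varrho D=\tilde O(1)$ in this round.

*Handing over windows.* Every set $A$ now spans at most $w|A|$ active edges. These edges can therefore be oriented with all outdegrees at most $w$. Each active contact gets a tail position and a head position.

Cut each interval, from left to right, into *windows* containing exactly $w$ heads and a possibly empty remainder containing fewer. Join each window to the keepers of the $w$ corresponding tails. As no element keeps more than $w$ tails, Hall's theorem gives distinct representatives for all the windows.

The representative of a window becomes its keeper. It holds, as a new subwalk, the window together with the next position of the interval if there is one. This subwalk shares a vertex with a tail that the representative already holds, so its union stays connected. The remainder stays with the old keeper $j$, which continues to hold everything it held before. If the windows of the interval go to $j_1,\dots,j_m$ in this order, insert the path $j_1,\dots,j_m,j$ into $\Gamma$. Neighbors on this path hold a common position.

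An element now keeps at most $t+1$ remainders, containing at most $(t+1)w$ heads and $w$ tails. It also keeps at most one window, containing $w$ heads and at most $w$ tails. Since $(t+4)w\le D/2$, the invariant is restored.

In one round, each element acquires at most one subwalk and $O(R)$ path edges, and each position or step enters at most two subwalks. This proves (i) and (ii).

For (iii), suppose that a position is held on both sides of $S$, and consider the first round in which this occurs. A new holder is then separated from the old keeper, so the path inserted for that interval has an edge in $\partial_\Gamma S$. The paths are edge-disjoint, and an interval has at most $L$ positions of a color. So there are at most $L|\partial_\Gamma S|$ such positions of each color.

Now consider a contact between walks on opposite sides, neither of whose positions is held on both sides. Its keepers are always on opposite sides. It is thus inserted into $\partial_\Gamma S$ in the last round, or it crosses $S$ in one of the graphs $F$. An element keeps at most $(R+1)L$ positions of a color. Hence at most
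$$(R+1)L\min\{|V(F)\cap S|,|V(F)\setminus S|\}$$
edges of $F$ of that color cross $S$. This is $\tilde O(L)$ times the number of sampled edges of $F$ crossing $S$. Summing over $F$ proves (iii). ∎

## 7. The relay algorithm

We now prove Theorem 3.4, starting from the walks of Lemma 5.3.

*Owners.* For each root $s$, draw $\Theta(\log^3n)$ of the walks $Q_{s,r}$ uniformly and independently, with a sufficiently large implied constant. Merge them into a closed walk $P_s$ starting at $s$.

One draw contains $v$ with probability $\Omega(y(s,v)/\log^2n)$, and contains a given color with probability $\Omega(1/\log^2n)$. By (5.1) and Chernoff's bound, the following hold with high probability: every $P_s$ contains every color, and every vertex has at least one and at most $\tilde O(1)$ positions on the walks $P_s$ together. By Markov's inequality, their total length is $\tilde O(\mathrm{opt})$ with probability at least $0.9$.

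Give each vertex $v$ an *owner* $o(v)\in X_0$ such that $v$ lies on $P_{o(v)}$, with $o(s)=s$ for roots. For $S\subseteq X_0$, let $n_i(S)$ count the vertices of color $i$ owned by members of $S$.

*The provisional assignment.* We use Räcke's decomposition [18] in its polynomial-time form [5, 11]. For a connected multigraph of size $n^{O(1)}$, it provides a rooted tree of height $O(\log n)$ whose leaves are the vertices of the multigraph, with the following property. Suppose that demands between pairs of vertices are given, and that the leaf set $S$ of each node separates total demand at most $\lambda|\partial S|$. Then the demands can be routed fractionally with load $\tilde O(\lambda)$ on every edge.

**Lemma 7.1.** *Given such walks $P_s$, one can find in polynomial time, with probability at least $0.8$, an assignment $\{K_s\}$ with $s\in K_s$, closed walks $A_s$ containing $P_s$, and sequences $B_s$ of roots $(s\in X_0)$, such that:*

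(i) *Each $A_s$ has $\tilde O(1)$ positions of each color. Each vertex has $\tilde O(1)$ positions on all the $A_s$ together. Their total length is $\tilde O(\mathrm{opt})$.*

(ii) *$B_s$ contains the owners of all vertices of $K_s$. If $s',s''$ are consecutive in $B_s$, then $A_{s'}$ and $A_{s''}$ meet. Each root occurs $\tilde O(1)$ times in all the sequences together.*

**Proof.** Let $J=X_0\times\{1,\dots,N\}$, and call $s$ the root of $(s,r)$. Let $W_{s,r}$ consist of two copies of $P_s$ followed by $Q_{s,r}$. By (5.1), a vertex $v$ has at most $2N$ positions in the $Q$-parts. It has at least $2N$ positions in the copies of $P_{o(v)}$. Form contacts by pairing each of the former with a different one of the latter.

Apply Lemma 6.1 to obtain $\Gamma$ and the $U_j$. Each vertex lies in $\tilde O(N)$ of the $U_j$, and their total length is $\tilde O(N\cdot\mathrm{opt})$. Identify the elements of $J$ having the same root, turning $\Gamma$ into a multigraph $\bar\Gamma$ on $X_0$.

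Fix $S\subseteq X_0$ and a color $i$. Let $\kappa$ be the sum of $y(s,v)$ over the pairs with $v\in X_i$ and exactly one of $s,o(v)$ in $S$. By (5.1),
$$\bigl|n_i(S)-|S|\bigr|\le\kappa+2p\varepsilon\le\kappa+\tfrac12.$$
The left side is an integer, so it is at most $2\kappa$. Now $N\kappa$ is the number of contacts of color $i$ joining walks whose roots are separated by $S$. Lemma 6.1(iii) therefore gives
$$\max_in_i(S)-\min_in_i(S)\le\tilde O(1/N)\,|\partial_{\bar\Gamma}S|.\tag{7.1}$$

Take Räcke's tree for each component of $\bar\Gamma$ and join these trees under a new top node. Place each vertex at the leaf of its owner, and let $\{K_s\}$ be the assignment of Lemma 4.2. By (7.1), no clique has owners in two components.

List the distinct owners of each $K_s$ in the left-to-right order of the leaves, and put a unit demand between consecutive ones. The leaf set of a node is an interval in this order. It separates at most two demands of a clique that the node splits, and none of any other clique. By Lemma 4.2 and (7.1), the demands can thus be routed in $\bar\Gamma$ with load $\tilde O(1/N)$ per edge. Choose one simple path for each demand, independently and according to its flow, as in [19].

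For a chosen path, list in order the ends in $J$ of its edges. Consecutive elements are adjacent in $\Gamma$ or have the same root, so their sets $U_j$ meet. Pass to a shortest subsequence with the same ends and the same property, and call its elements *selected*. By minimality, a vertex lies in at most two of the sets $U_j$ selected for one path.

Since $\Gamma$ has degree $\tilde O(1)$, each $j$ is selected $\tilde O(1/N)$ times in expectation. For a vertex $v$, the number of selections of elements $j$ with $v\in U_j$ is thus a sum of independent terms in $\{0,1,2\}$, with mean $\tilde O(1)$. With high probability it is $\tilde O(1)$ for every $v$. Taking $v=s$, we see that there are $\tilde O(1)$ selections of elements with root $s$. The selected sets have expected total length $\tilde O(\mathrm{opt})$, and Markov's inequality applies.

Obtain $A_s$ by merging $P_s$ with the subwalks held by the selected elements with root $s$. Let $B_s$ list, in order, the roots of the elements selected for the demands of $K_s$. If $K_s$ has no demands, put $B_s=(s)$. Then (i) and (ii) hold. ∎

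*Regions.* Replace every position of the walks $A_s$ by two consecutive copies. For each vertex, order its pairs of copies arbitrarily, and form a contact between the second copy of each pair and the first copy of the next. Apply Lemma 6.1 a second time. It yields a multigraph $\Gamma_0$ on $X_0$ and connected unions $C_s\supseteq A_s$ of total length $\tilde O(\mathrm{opt})$. Write $C(S)$ for the vertex set of $\bigcup_{s\in S}C_s$.

If $v$ lies in both $C(S)$ and $C(X_0\setminus S)$, then a position of $v$ is held on both sides, or a contact of $v$ joins walks on opposite sides. Hence, for an integer $L=\tilde O(1)$ and all $S$ and $i$,
$$|X_i\cap C(S)\cap C(X_0\setminus S)|\le L\,|\partial_{\Gamma_0}S|.\tag{7.2}$$
Choose $L$ large enough that it also bounds the degrees in $\Gamma_0$, the number of positions of one color in any $C_s$, the number of sets $C_s$ containing any vertex, and the number of occurrences of any root in the sequences $B_s$.

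Put $M=8L^4$ and $\eta=2L/M=1/(4L^3)$. A sequence $B_s$ with at most $M$ terms forms a single *short block*. Cut every longer sequence into *long blocks* of between $M$ and $2M$ terms, consecutive blocks sharing one term. Counting occurrences shows that
$$\text{at most }\eta|S|\text{ long blocks have all their terms in a given set }S\subseteq X_0.\tag{7.3}$$

Obtain $\Gamma^*$ from $\Gamma_0$ by joining any two roots that occur in a common block. Its degrees are $\tilde O(1)$. The *region* $R_s$ is the union of the $C_{s'}$ with $s'$ within distance three of $s$ in $\Gamma^*$. It is connected, by Lemmas 6.1(ii) and 7.1(ii). Each region has $\tilde O(1)$ positions of each color, each vertex lies in $\tilde O(1)$ regions, and the regions have total length $\tilde O(\mathrm{opt})$.

Let $H_i$ be the bipartite incidence graph between the $p$ regions and $X_i$. The next lemma turns the long chains into matchings of short range, somewhat as bounded flows are turned into matchings of bounded displacement by Laczkovich [14].

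**Lemma 7.2.** *For some $\delta=1/\tilde O(1)$, every $H_i$ has a fractional perfect matching with value at least $\delta$ on each edge.*

**Proof.** Fix $S\subseteq X_0$. Let $S_t$ be the set of roots within distance $t$ of $S$ in $\Gamma^*$, and put $e_t=|S_t\setminus S_{t-1}|$. The neighborhood of $S$ in $H_i$ is $Y=X_i\cap C(S_3)$. We first show that Hall's condition holds with a surplus:
$$|Y|-|S|\ge e_1/2.\tag{7.4}$$

Let $t\in\{1,2\}$ and $s\in S_t$. If all terms of $B_s$ lie in $S_{t+1}$, then the vertex of color $i$ in $K_s$ has its owner in $S_{t+1}$. Otherwise, since $B_s$ contains $s$, it is not a short block, and one of its long blocks meets both $S_t$ and its complement. All terms of that block lie in $S_{t+1}\setminus S_{t-1}$. By (7.3),
$$n_i(S_{t+1})\ge|S_t|-\eta(e_t+e_{t+1}).\tag{7.5}$$

If $\eta e_3\le e_2/2$, then (7.5) with $t=2$ gives $|Y|\ge n_i(S_3)\ge|S|+e_1$.

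Suppose instead that $e_3>2L^3e_2$. Every $C_s$ contains color $i$, so $C(S_3\setminus S_2)$ has at least $e_3/L$ vertices of this color. The edges of $\Gamma_0$ leaving $S_2$ start in $S_2\setminus S_1$. Thus, by (7.2), at most $L^2e_2$ of these vertices are owned in $S_2$. Using (7.5) with $t=1$, we get
$$|Y|\ge|S|+e_1-\eta(e_1+e_2)+e_3/L-L^2e_2\ge|S|+e_1/2.$$
This proves (7.4).

Let $f(S)$ be the number of edges of $H_i$ between $X_0\setminus S$ and $Y$. We claim that $f(S)=\tilde O(e_1)$. The end in $Y$ of such an edge lies in $C_a\cap C_b$ for some $a$ within distance three of $S$ and some $b$ within distance three of $X_0\setminus S$. By (7.2), at most $L^2e_1$ vertices arise with $a\in S$ and $b\notin S$. In every other case, $a$ or $b$ is within distance three of $S_1\setminus S$. There are $\tilde O(e_1)$ such roots, and each accounts for at most $L$ vertices. As $H_i$ has degrees $\tilde O(1)$, the claim follows.

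Choose $\delta=1/\tilde O(1)$ so that $\delta\deg x\le1$ for all vertices $x$ of $H_i$, and $\delta f(S)\le e_1/2$ for all $S$. Put $\delta$ on every edge. By (7.4), the remaining requirements satisfy
$$\sum_{v\in Y}(1-\delta\deg v)-\sum_{s\in S}(1-\delta\deg s)=|Y|-|S|-\delta f(S)\ge0$$
for every $S$. Their totals on the two sides of $H_i$ agree. By the supply–demand theorem they can be met exactly. ∎

**Proof of Theorem 3.4.** Compute the fractional matchings of Lemma 7.2 and decompose each into a convex combination of perfect matchings. Draw one perfect matching per color, independently. The vertices matched to $R_s$ form a clique $Z_s$, and these cliques form an assignment.

Merge the subwalks making up $R_s$ into a closed walk. It passes through all of $Z_s$ and has at most $L'=\tilde O(1)$ positions of each color. Any $G$ consecutive positions show at least $G/L'$ colors, so they miss $Z_s$ with probability at most $(1-\delta)^{G/L'}$. For $G$ a large enough multiple of $L'\delta^{-1}\log n$, property (i) therefore holds with high probability for all the walks. Their total length is $\tilde O(\mathrm{opt})$, so (ii) holds after enlarging $G$. The total failure probability is at most $0.3+O(1/n)$. ∎

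## 8. Lower bounds

We prove Theorem 3.3. The reduction follows the pattern of Lund and Yannakakis [16] for set covering. Since all vertices must be used, we need many solutions that together use all labels evenly. We take this device from Feige, Halldórsson, Kortsarz and Srinivasan [8].

For some constant $\varepsilon_0>0$, it is NP-hard to distinguish 3-colorable 5-regular graphs from those in which every 3-coloring has an $\varepsilon_0$ fraction of monochromatic edges (see [8]). Given such a graph on $m$ vertices, let $A$ be the set of $r$-tuples of edges and $B$ the set of $r$-tuples of vertices.

A *label* of $a\in A$ gives distinct colors to the two ends of each of its $r$ edges, separately in each coordinate. There are $p=6^r$ labels. A label of $b\in B$ is one of the $3^r$ colorings of its coordinates. A *constraint* is a pair $f=(a,b)$ in which each coordinate of $b$ is an end of the corresponding coordinate of $a$. Labels $\alpha,\beta$ satisfy it if $\beta$ is the restriction $\pi_f(\alpha)$ of $\alpha$. The bipartite graph of constraints is biregular.

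In the colorable case, permute a proper coloring independently in each coordinate. This gives $p$ labelings that satisfy all constraints. Each label of each $a$ occurs in exactly one of them, and each label of each $b$ in exactly $2^r$. In the other case, by Raz's parallel repetition theorem [20], no labeling satisfies more than a fraction $2^{-\gamma r}$ of the constraints, where $\gamma>0$ is absolute. Given an integer $\ell\ge2$, choose $r=O(\log\ell)$ with $2^{-\gamma r}<3/(4\ell^2)$.

*The instance.* Put $T=p|A||B|$. Form a star with an arm $(a,\alpha)$ of length $T/|A|$ for each label of each $a$, and an arm $(b,\beta)$ of length $T/|B|$ for each label of each $b$. Let $\rho$ be the distance on this star. With $q=1+\log\tau$, the lengths $d=\rho^q$ satisfy (1.1). There are three kinds of color classes, each of size $p$.

- One class lies entirely at the center.
- Place one *filler* at every interior integer point of every arm $(a,\alpha)$, and $2^r$ fillers at every interior integer point of every arm $(b,\beta)$. There are fewer than $2pT$ fillers. Each has a color of its own, whose other $p-1$ vertices lie at the center.
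- There is a class $(f,S)$ for each constraint $f=(a,b)$ and each set $S$ of at most $\ell$ labels of $b$. It has one vertex for each label $\alpha$ of $a$. This vertex lies at the tip of $(a,\alpha)$ if $\pi_f(\alpha)\in S$, and at the tip of $(b,\pi_f(\alpha))$ otherwise.

*The colorable case.* Form one clique for each of the $p$ labelings. From the class $(f,S)$ it takes the vertex indexed by its label of $a$. This vertex lies at the tip of one of its own arms, that is, an arm belonging to one of its labels. The clique also takes one filler at each interior integer point of its own arms, and takes all other colors at the center. These cliques form an assignment. Each is spanned by edges of length $0$ or $1$, so the total tree cost is at most $2pT$.

*The other case.* Consider any clique. Let the *list* of an element of $A\cup B$ consist of those of its labels whose arm has a vertex of the clique at its tip.

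Suppose that the list $S$ of $b$ has at most $\ell$ labels, and let $f=(a,b)$ be a constraint. The clique's vertex of class $(f,S)$ cannot lie on an arm of $b$, since the label of that arm would be outside $S$. Hence the lists of $a$ and $b$ contain a pair of labels satisfying $f$.

The listed arms have total length $T$ times the sum of the average list sizes in $A$ and in $B$. Suppose that this length were less than $\ell T/4$. By biregularity, both lists would have size at most $\ell$ for at least $\frac34$ of the constraints. Random labels from the lists would then satisfy an expected fraction of at least $3/(4\ell^2)$, which is impossible. So the listed arms of the $p$ cliques of any assignment have total length at least $p\ell T/4$.

Every clique has a vertex at the center. A minimum spanning tree of it joins consecutive points along each arm, because any other edge is at least as long as every edge on the tree path between its ends. On the listed arms, each tree edge of positive length has a filler or a tip as its outer end. Over all cliques there are at most $2pT+p^2(|A|+|B|)\le4pT$ such edges. By convexity, the total tree cost is at least
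$$4pT\left(\frac{p\ell T/4}{4pT}\right)^{q}=4pT\,(\ell/16)^q.\tag{8.1}$$

By (2.1) and $\tau^2\le4^q$, the optima in the two cases differ by a factor of at least $(\ell/64)^q$, for both cost functions.

To obtain integral data, replace each positive length by an integer between $\rho^q+2$ and $\rho^q+4$, depending only on $\rho$. This preserves (1.1) and increases lengths by a factor of at most five. The gap is then at least $(\ell/320)^q$.

For constant $\ell$ the reduction takes polynomial time, so every constant ratio is NP-hard. For $\ell=\lceil\log m\rceil$, both the time and $n$ are $2^{O(\ell\log\ell)}=m^{O(\log\log m)}$. Hence $\ell=\Omega(\log n/\log\log n)$, which completes the proof of Theorem 3.3. ∎
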